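\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ropt}{r^{\mathrm{opt}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{^{\mathrm{T}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Online Optimization of Product-Form Networks\\ with Observation Periods of Fixed Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The online gradient algorithm of Sanders, Borst and van Leeuwaarden controls the bias of its measurements by observing the network for longer and longer periods. We study when this can be avoided without storing past measurements. Consider a fully observed, finite, irreducible Markov process with unknown rates. We prove that a function of its stationary distribution can be estimated from one period of fixed length, without bias up to a positive scalar factor, if and only if it is a positive function times a polynomial map. The period may be arbitrarily short and the initial state is arbitrary. For convex objectives, and under continuity conditions, we deduce almost sure convergence with periods of constant length and without reversibility. A single update rule suffices for polynomial gradients, and in general the rule changes with the iteration. For one control parameter, we show that a single Lipschitz rule can converge for all rates, starting points and standard step sizes only if the polynomial condition holds. In a two-class loss system whose congestion cost is the load to the power $\beta$, such a rule exists if and only if $3\beta$ is an integer.
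\end{abstract}

\section{Introduction}

Loss networks, queueing networks and random-access networks are commonly modelled as Markov processes whose transition rates depend on a vector $r$ of control parameters. Blocking probabilities, delays and throughputs are then functions of the stationary distribution $\pi(r)$, and tuning the network amounts to finding
\begin{equation}
\ropt=\arg\min_{r\in\cR}u(r),\qquad u(r)=\bar u(\pi(r))+c(r). \label{eq:problem}
\end{equation}
Here $\bar u$ measures performance and $c$ measures cost. For product-form networks, the gradient of $u$ is an explicit function $g(\pi(r),r)$, even when the rates themselves are unknown.

Sanders, Borst and van Leeuwaarden \cite{SBL} turned this into an online algorithm. It observes the network for a while, substitutes the measured time fractions for $\pi(r)$, and takes a gradient step. This \emph{plug-in} estimate is biased, because the process does not start in equilibrium and because $g$ is usually nonlinear. They prove almost sure convergence for reversible processes and convex objectives by lengthening the observation periods and invoking mixing time bounds. Bounded periods cannot satisfy their conditions. They expect that milder conditions suffice, and they raise the question of how the periods should be chosen.

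In this paper we ask whether the periods have to grow at all. As in \cite{SBL}, each update may use only the current parameters and the latest period, but we allow any function of the observed path in place of the plug-in estimate. A period that is much shorter than the mixing time seems to say little about $\pi$. Indeed, we will see that only affine functions of $\pi$ have unbiased estimators, even in equilibrium. A gradient algorithm, however, only needs an estimate that points in the right \emph{direction} on average.

We construct such estimates for every polynomial $g$. Their mean is exactly a positive multiple of $g(\pi)$, for every irreducible process on the given finite state space, every initial state and every period length. The construction writes $\pi$ in terms of minors of the generator, and realizes those minors by integrating by parts in the occupation times and adding cycles to the jump counts. It yields almost sure convergence with periods of constant length, for convex objectives and rates that are continuous in $r$. Neither reversibility nor a mixing time bound is used. One rule serves for all iterations when $g$ is polynomial, and a slowly changing rule handles every $g$ that satisfies the conditions of \cite{SBL}.

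We also show where this improvement ends. No function other than a positive multiple of a polynomial has an estimator with the right mean direction, even among reversible processes that mix in unit time. For a single control parameter, the same obstruction applies to every fixed rule that is Lipschitz in $r$ and converges for all rates, starting points and standard step sizes. The resulting boundary is algebraic in nature. In a three-state loss system with congestion cost $\rho^\beta$, such a rule exists for $\beta=2/3$ and $\beta=2$, and does not exist for $\beta=1/2$ or $\beta=\sqrt2$, however long the fixed period is.

Constant periods are known to work when the update is affine in the measured time fractions. This is stochastic approximation with Markov noise \cite{BMP}, which Liu et al.\ \cite{Liu} applied to algorithms of the type introduced by Jiang and Walrand \cite{JW}. Existing methods for nonlinear updates draw on unboundedly long stretches of the path. They use growing batches \cite{SBL,Comte}, regenerative cycles \cite{Glynn,MT}, randomized horizons \cite{GR}, or running averages on a second time scale \cite{Borkar}. The idea of estimating a positive multiple of the gradient goes back to Glynn \cite{Glynn}, who uses pairs of regenerative cycles. To our knowledge, neither the construction nor the characterization was known for periods with a deterministic bound.

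A related line of work concerns exact sampling from an unknown chain, which is possible after an unbounded random time \cite{AGT,LW}. Lov\'asz and Winkler \cite{LW} use the tree formula for $\pi$, as we do. Crank and Fill \cite{CF} show that interruptible exact sampling from a single trajectory is impossible, which does not affect our estimators because they take both signs. For independent coin tosses, Mossel and Peres \cite{MP} link finite blocks of observations to rational functions. In continuous time a period contains an unbounded number of jumps, and many transcendental functions of the rates can be estimated. Our polynomial condition arises instead from the unknown time scale of the process.

Section~\ref{sec:alg} describes the algorithm and states the results, and Section~\ref{sec:ex} applies them to two loss systems. The estimators are constructed and convergence is proved in Section~\ref{sec:conv}. Section~\ref{sec:imp} proves the converse results.

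\section{Algorithm description}\label{sec:alg}

The state space $\Omega$ is finite, with $|\Omega|\ge2$, and $\Delta$ is the set of strictly positive probability vectors on $\Omega$. A generator $Q$ has rates $q_{ij}\ge0$ for $i\ne j$ and exit rates $q_i=\sum_{j\ne i}q_{ij}$. If $Q$ is irreducible, $\pi(Q)$ is its stationary distribution. We write $\E_x^Q$ for expectation when the process $X(t)$ has generator $Q$ and starts in $x$. The Euclidean norm is $\|\cdot\|$, and $|z|$ is the sum of the entries of a nonnegative vector $z$.

\subsection{Gradient scheme}

Let $\cR\subset\R^d$ be a compact box with nonempty interior. A \emph{network} is a continuous map $r\mapsto Q(r)$ from $\cR$ to the irreducible generators, and we put $\pi(r)=\pi(Q(r))$. We assume that the objective $u$ is convex and differentiable, that it has a unique minimizer $\ropt$ in $\cR$, and that
\begin{equation}
\nabla u(r)=g(\pi(r),r). \label{eq:grad}
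\end{equation}
The controller knows $\Omega$, $\cR$ and $g$, and it observes the state. It does not know the rates.

The main example is a product form $\pi(r)\propto\exp(Ar+b)$, with a known matrix $A$ and an unknown vector $b$. For the objective in \eqref{eq:problem}, the chain rule gives \cite{SBL}
\begin{equation}
g_l(\mu,r)=\sum_{i\in\Omega}\frac{\partial\bar u}{\partial\mu_i}(\mu)\,\mu_i\Bigl(A_{il}-\sum_{j\in\Omega}A_{jl}\mu_j\Bigr)+\frac{\partial c}{\partial r_l}(r). \label{eq:pf}
\end{equation}

\subsection{Online gradient algorithm}

Fix $T>0$, and let $\omega_n$ be the path observed during $[(n-1)T,nT]$, shifted to start at time zero. During this period the generator is $Q(R_{n-1})$, and at its end the parameters become
\begin{equation}
R_n=\bigl[R_{n-1}-a_nH_n(\omega_n,R_{n-1})\bigr]^{\cR}. \label{eq:alg}
\end{equation}
The brackets denote projection onto $\cR$. Each \emph{rule} $H_n$ is a bounded measurable function with values in $\R^d$, and the step sizes $a_n>0$ satisfy
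\begin{equation}
\sum_na_n=\infty,\qquad\sum_na_n^2<\infty. \label{eq:steps}
\end{equation}
The plug-in rule is $g(\hat\Pi,r)$, where $\hat\Pi_i$ is the fraction of the period spent in state $i$. We call a rule \emph{Lipschitz} if it is Lipschitz in $r$, uniformly in the path. A \emph{statistic} is a measurable function of the path on $[0,T]$ alone.

\begin{definition}
Let $g:\Delta\to\R^d$. A statistic $H$ is \emph{aligned} with $g$ if $\E_x^QH$ is a positive multiple of $g(\pi(Q))$ for every irreducible $Q$ and every $x\in\Omega$. The function $g$ has \emph{polynomial direction} if $g=\sigma p$ on $\Delta$ for some function $\sigma:\Delta\to(0,\infty)$ and some polynomial map $p$.
\end{definition}

\subsection{Main results}

Our first result supplies aligned statistics. For polynomial maps it is applied to each component.

\begin{theorem}\label{thm:est}
Let $k\ge1$.

\textnormal{(i)} For every $T>0$ there are a continuous function $w_T(Q,x)>0$ and a linear map $p\mapsto H_{p,T}$, from polynomials of degree at most $k$ to bounded statistics, such that
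\begin{equation}
\E_x^QH_{p,T}=w_T(Q,x)\,p(\pi(Q)) \label{eq:aligned}
\end{equation}
for all irreducible $Q$ and all $x\in\Omega$.

\textnormal{(ii)} Let $\mathcal K$ be a compact set of irreducible generators with a common set of possible transitions. The statistics in \textnormal{(i)} can be chosen so that, as $T\to\infty$ and uniformly in $Q\in\mathcal K$ and $x$,
\[
w_T(Q,x)=1+O(T^{-2/3}),\qquad\bigl(\E_x^Q|H_{p,T}-p(\hat\Pi)|^2\bigr)^{1/2}=O(T^{-2/3}).
\]
\end{theorem}

The factor $w_T$ does not depend on $p$, so it merely rescales the step size. For long periods, part (ii) removes the bias in direction completely, by a correction that is smaller than the usual $T^{-1/2}$ fluctuations of the plug-in estimate.

For convergence we impose the following condition, which is weaker than the boundedness and Lipschitz conditions of \cite{SBL}.

\smallskip
\noindent\textbf{(G)} The function $g:\Delta\times\cR\to\R^d$ is measurable. On each compact subset of $\Delta$, the functions $g(\cdot,r)$, $r\in\cR$, are uniformly bounded and equicontinuous.

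\begin{theorem}\label{thm:conv}
Fix $T>0$ and step sizes that satisfy \eqref{eq:steps}.

\textnormal{(i)} If $g$ satisfies \textnormal{(G)}, there are rules $H_1,H_2,\dots$ with the following property. For every network, every convex $u$ with a unique minimizer that satisfies \eqref{eq:grad}, and every initial condition, $R_n\to\ropt$ with probability one.

\textnormal{(ii)} Suppose that $g=\sigma p$, where $\sigma(\mu,r)$ is positive and continuous, and $p(\mu,r)$ is a polynomial map in $\mu$ of bounded degree whose coefficients are continuous in $r$. Then one rule $H_n=H$, independent of the step sizes, has this property. It is Lipschitz if the coefficients are.
\end{theorem}

The converse results need only a small family of reversible processes. Fix any connected undirected graph on $\Omega$. For $z\in(0,\infty)^\Omega$, the \emph{test generator} $Q^z$ has $q_{ij}=z_j$ if $i$ and $j$ are adjacent, and $q_{ij}=0$ otherwise. It is reversible, with stationary distribution $z/|z|$.

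\begin{theorem}\label{thm:char}
For every $T>0$ and $g:\Delta\to\R^d$, the following are equivalent.
\begin{enumerate}
\item[\textnormal{(a)}] The function $g$ has polynomial direction.
\item[\textnormal{(b)}] Some bounded statistic is aligned with $g$.
\item[\textnormal{(c)}] Some statistic is integrable under all test generators, and its stationary mean under $Q^z$ is a positive multiple of $g(z/|z|)$ whenever $1\le|z|\le2$.
\end{enumerate}
If the multiple in \textnormal{(c)} always equals one, then $g$ is affine.
\end{theorem}

On the complete graph, $Q^z$ redraws the state from its stationary distribution at rate $|z|$. The obstruction in (c) is therefore unrelated to slow mixing. It already appears when the time scale is known up to a factor of two.

An algorithm could conceivably converge without using aligned statistics. To address this, fix a matrix $A$ and define the \emph{test networks} by $Q(r)=Q^{\exp(Ar+b)}$, $b\in\R^\Omega$. These are reversible product-form networks.

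\begin{theorem}\label{thm:fixed}
Suppose that for every test network, $g(\pi(r),r)$ is the gradient of a strictly convex function on $\cR$. Let $T>0$ and let $H$ be a Lipschitz rule. Suppose that \eqref{eq:alg} with $H_n=H$ converges to $\ropt$ with probability one for every test network, every initial condition and all step sizes $a_n=\varepsilon/n$, $\varepsilon>0$.

\textnormal{(i)} For all $r$ in a dense subset of $\cR$, some polynomial vanishes on $\{\mu\in\Delta:g(\mu,r)=0\}$ without vanishing on all of $\Delta$.

\textnormal{(ii)} If $d=1$, then $g(\cdot,r)$ has polynomial direction for every $r$ in the interior of $\cR$.
\end{theorem}

For $d=1$, Theorems~\ref{thm:conv}(ii) and~\ref{thm:fixed}(ii) match up to the regularity of the factorization $g=\sigma p$. Neither condition involves $T$.

\section{Example applications}\label{sec:ex}

We consider two loss systems. The first is taken from \cite{SBL} and shows what an aligned rule looks like. The second contains cases on both sides of the boundary.

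\subsection{Blocking versus service cost}

In an $M/M/s/s$ queue with service rate $r$ in a compact subinterval of $(0,\infty)$, let $u(r)=\pi_s(r)+c(r)$, with $c$ convex and continuously differentiable. This objective is convex, and
\[
g(\mu,r)=\frac{\mu_s}{r}\Bigl(\sum_ii\mu_i-s\Bigr)+c'(r),
\]
see \cite{SBL}. Since $g$ is quadratic in $\mu$, Theorem~\ref{thm:conv}(ii) applies whenever the minimizer is unique.

For $s=1$ there is a short explicit rule. Here $g=c'(r)-\mu_0\mu_1/r$. With $V=\hat\Pi_0\hat\Pi_1$, the plug-in rule is $c'(r)-V/r$, and in equilibrium it has the positive bias $\mathrm{Var}[\hat\Pi_1]/r$. Instead, take
\[
H=\begin{cases}
c'(r)(2-12V)&\text{if the period contains exactly one jump,}\\
(4c'(r)-1/r)V&\text{if it contains exactly three jumps,}\\
0&\text{otherwise.}
\end{cases}
\]
To check this rule, let $q$ and $q'$ be the exit rates of the initial state and of the other state. Let $v$ be the fraction of time spent in the initial state, so that $V=v(1-v)$, and put $\phi(v)=e^{-T(qv+q'(1-v))}$. The density of $v$ is $qT\phi(v)$ on the event of one jump, and $q^2q'T^3V\phi(v)$ on the event of three jumps. Because $2-12V=(V^2)''$, two integrations by parts give
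\[
\E H=qT^3\Bigl(c'(r)(q-q')^2+\Bigl(4c'(r)-\frac1r\Bigr)qq'\Bigr)\int_0^1V^2\phi\,dv.
\]
As $\pi_0\pi_1=qq'/(q+q')^2$, the large bracket equals $(q+q')^2g(\pi,r)$. Thus $H$ is aligned for every $T$.

More generally, \eqref{eq:pf} has the form required by Theorem~\ref{thm:conv}(ii) whenever $\nabla c$ is continuous and $\nabla\bar u$ is rational with denominators that do not vanish on $\Delta$. This includes linear performance measures, their ratios, and proportional fairness.

\subsection{Power-law congestion costs}

Two classes of customers arrive at a single server without waiting room, according to Poisson processes of rates $\lambda_1$ and $\lambda_2$. Service requirements are exponential with mean $1/\nu$, and the server works at speed $e^r$. The constants $\lambda_1,\lambda_2,\nu>0$ are unknown. The state is $0$ when the server is idle, and otherwise it is the class in service. These systems are exactly the test networks on the star with center $0$, with $A=(1,0,0)\tr$ and $z=(\nu e^r,\lambda_1,\lambda_2)$.

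The load of class $i$ is $\rho_i=\lambda_i/(\nu e^r)=\pi_i/\pi_0$. For $\beta>0$, the objective $u(r)=(\rho_1^\beta+\rho_2^\beta)/\beta+e^r$ is strictly convex, and
\begin{equation}
g(\mu,r)=e^r-(\mu_1/\mu_0)^\beta-(\mu_2/\mu_0)^\beta. \label{eq:power}
\end{equation}
The next lemma is proved in Appendix~\ref{app:power}.

\begin{lemma}\label{lem:power}
If $3\beta$ is an integer, then \eqref{eq:power} has the form in Theorem~\ref{thm:conv}\textnormal{(ii)}, with coefficients that are smooth in $r$. Otherwise, there is no $r$ for which $g(\cdot,r)$ has polynomial direction.
\end{lemma}

Theorems~\ref{thm:conv}(ii) and~\ref{thm:fixed}(ii) now settle this example.

\begin{theorem}
Fix $T>0$ and $\beta>0$. There is a single Lipschitz rule for which \eqref{eq:alg} converges to $\ropt$ with probability one, for all $\lambda_1,\lambda_2,\nu>0$, all initial conditions and all step sizes satisfying \eqref{eq:steps}, if and only if $3\beta$ is an integer.
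\end{theorem}

\section{Convergence proof}\label{sec:conv}

We first show that updates with the right mean direction lead to convergence. We then construct such updates, which proves Theorems~\ref{thm:est} and~\ref{thm:conv}. Let $\mathcal F_n$ be the history up to time $nT$.

\subsection{Conditions for convergence}

The following lemma is a version of the recurrence and capture argument of \cite{SBL}.

\begin{lemma}\label{lem:sa}
Assume \eqref{eq:steps}. Suppose that $G_n=H_n(\omega_n,R_{n-1})$ satisfies $\|G_n\|\le C$ and
\[
\E[G_n\mid\mathcal F_{n-1}]=W_n\bigl(\nabla u(R_{n-1})+B_n\bigr),
\]
where $W_n\ge0$, $\sum_na_nW_n=\infty$ and $B_n\to0$ with probability one. Then $R_n\to\ropt$ with probability one.
\end{lemma}

\begin{proof}
Put $Y_n=\|R_n-\ropt\|^2$. Projection does not increase distances, so
\[
Y_n\le Y_{n-1}-2a_nW_n\bigl(\nabla u(R_{n-1})+B_n\bigr)\tr(R_{n-1}-\ropt)+\zeta_n,
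\]
where $\zeta_n=C^2a_n^2-2a_n(G_n-\E[G_n\mid\mathcal F_{n-1}])\tr(R_{n-1}-\ropt)$. The series $\sum_n\zeta_n$ converges with probability one, by \eqref{eq:steps} and the convergence theorem for $L^2$-bounded martingales.

Fix $\delta>0$. By convexity, compactness and uniqueness of the minimizer, there is a $c_\delta>0$ such that $\nabla u(r)\tr(r-\ropt)\ge u(r)-u(\ropt)\ge c_\delta$ whenever $\|r-\ropt\|^2\ge\delta$. Since $B_n\to0$, for all large $n$ we have
\begin{equation}
Y_n\le Y_{n-1}-c_\delta a_nW_n+\zeta_n\qquad\text{if }Y_{n-1}\ge\delta. \label{eq:drift}
\end{equation}

\emph{Recurrence.} If $Y_n\ge\delta$ for all large $n$, then \eqref{eq:drift} gives $Y_n\to-\infty$. Hence $Y_n<\delta$ infinitely often.

\emph{Capture.} If $n$ is large and $Y_n\ge\delta$, let $m<n$ be the last index with $Y_m<\delta$. Then \eqref{eq:drift} gives $Y_n\le Y_{m+1}+\sum_{l=m+2}^n\zeta_l$, and $Y_{m+1}\le\delta+O(a_{m+1})$. By recurrence, $m\to\infty$ as $n\to\infty$. Thus $\limsup_nY_n\le\delta$, and $\delta$ was arbitrary.
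\end{proof}

\subsection{Evaluating the conditions}

\subsubsection{Removing the bias}

Let $\Theta_y(Q)$ be the sum, over all spanning trees of $\Omega$ directed towards $y$, of the product of the rates on the edges of the tree. Put $\Theta=\sum_y\Theta_y$. All $\Theta_y(Q)$ are positive if and only if $Q$ is irreducible. In that case the Markov chain tree theorem \cite{AT} states that $\pi_y(Q)=\Theta_y(Q)/\Theta(Q)$.

By the matrix-tree theorem, $\Theta_y(Q)$ is the determinant of $-Q$ with row and column $y$ deleted. Expand this determinant over permutations, and split each permutation into fixed points and cycles. This writes $\Theta_y(Q)$ as a polynomial in the exit rates $q_i$ and the \emph{cycle products} $q_C=\prod_{(i,j)\in C}q_{ij}$, where $C$ ranges over the directed cycles of length at least two.

A polynomial $p$ of degree at most $k$ agrees on $\Delta$ with a unique homogeneous polynomial $\tilde p$ of degree $k$. Hence
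\begin{equation}
\Theta(Q)^k\,p(\pi(Q))=\tilde p\bigl((\Theta_y(Q))_{y\in\Omega}\bigr) \label{eq:poly}
\end{equation}
is a polynomial in the $q_i$ and $q_C$ that depends linearly on $p$. We will find operations on statistics that multiply their mean by $q_i$ or by $q_C$.

Let $N_{ij}(t)$ be the number of jumps from $i$ to $j$ up to time $t$, and let $\tau_i(t)$ be the time spent in $i$. To a count matrix $N$ and a positive vector $\tau$ we associate the generator $\hat Q$ with rates $\hat q_{ij}=N_{ij}/\tau_i$. Call a function $f(y,N,\tau)$ \emph{admissible} if
\begin{itemize}
\item it vanishes for all but finitely many count matrices $N$, and for each of these the pairs with $N_{ij}>0$ form a strongly connected graph on $\Omega$;
\item it is smooth in $\tau$, with compact support in $\{\tau>0:|\tau|<T\}$.
\end{itemize}
For admissible $f$, define the statistic
\[
I(f)=\int_0^T\frac{f(X(t),N(t),\tau(t))}{\Theta_{X(t)}(\hat Q(t))}\,dt,
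\]
where the integrand is zero if the numerator is. This statistic is bounded, because the denominator is at least $T^{1-|\Omega|}$ on the support of $f$.

Let $\mathcal N_{x,y}$ be the set of count matrices with $\sum_j(N_{ij}-N_{ji})=\one[i=x]-\one[i=y]$ for all $i$. The next lemma is a form of the classical law of jump counts and occupation times, see \cite{Whittle,HKST}. We prove it in Appendix~\ref{app:law}.

\begin{lemma}\label{lem:law}
For every generator $Q$, state $x$ and admissible $f$,
\[
\E_x^QI(f)=\sum_{y\in\Omega}\sum_{N\in\mathcal N_{x,y}}\int f(y,N,\tau)\Psi(N,\tau)\,d\tau,\qquad
\Psi(N,\tau)=\prod_{i\ne j}\frac{(q_{ij}\tau_i)^{N_{ij}}}{N_{ij}!}e^{-q_{ij}\tau_i}.
\]
\end{lemma}

Let $\one_C$ be the count matrix of the cycle $C$, and set $f=0$ at matrices with a negative entry. Define
\[
D_if=\hat q_if+\frac{\partial f}{\partial\tau_i},\qquad(D_Cf)(y,N,\tau)=\hat q_C\,f(y,N-\one_C,\tau),
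\]
where $\hat q_i$ and $\hat q_C$ are evaluated at $(N,\tau)$. Both operators preserve admissibility, and neither involves $Q$. The identities below are of the kind familiar from exponential families \cite{Hudson}. Determinants of derivatives in the occupation times also appear in the density formula of \cite{BHK}.

\begin{lemma}\label{lem:ops}
For admissible $f$, we have $\E_x^QI(D_if)=q_i\,\E_x^QI(f)$ and $\E_x^QI(D_Cf)=q_C\,\E_x^QI(f)$.
\end{lemma}

\begin{proof}
Since $\partial\Psi/\partial\tau_i=(\hat q_i-q_i)\Psi$, the first identity follows from Lemma~\ref{lem:law} by integration by parts. There are no boundary terms, as $f$ has compact support. For the second, note that $\hat q_C\Psi(N,\tau)=q_C\Psi(N-\one_C,\tau)$ whenever $N\ge\one_C$. The map $N\mapsto N-\one_C$ is a bijection from $\{N\in\mathcal N_{x,y}:N\ge\one_C\}$ onto $\mathcal N_{x,y}$, so a change of summation variable completes the proof.
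\end{proof}

In the polynomial \eqref{eq:poly}, replace $q_i$ by $D_i$ and $q_C$ by $D_C$, composing the factors of each monomial in a fixed order. Call the resulting operator $\mathcal D_p$. Repeated use of Lemma~\ref{lem:ops} gives
\begin{equation}
\E_x^QI(\mathcal D_pf)=\bigl(\Theta(Q)^k\,\E_x^QI(f)\bigr)\,p(\pi(Q)). \label{eq:key}
\end{equation}

Now take $f(y,N,\tau)=\varphi(\tau)$ if $N$ is strongly connected and has at most $|\Omega|^2$ jumps in total, and $f=0$ otherwise. Here $\varphi\ge0$ is any nonzero smooth function with compact support in $\{\tau>0:|\tau|<T\}$. An irreducible $Q$ allows a closed walk through all states of length at most $|\Omega|^2$. Its count matrix lies in $\mathcal N_{x,x}$ and has $\Psi>0$. By Lemma~\ref{lem:law}, the first factor on the right of \eqref{eq:key} is therefore positive and continuous in $Q$. This proves Theorem~\ref{thm:est}(i), with $H_{p,T}=I(\mathcal D_pf)$.

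\subsubsection{Choosing the rules}

For Theorem~\ref{thm:conv}(ii), take $H(\cdot,r)=H_{p(\cdot,r),T}$. This is a combination of finitely many bounded statistics, with the coefficients of $p(\cdot,r)$ as weights. It is thus bounded, and Lipschitz if the coefficients are. Since \eqref{eq:aligned} holds for every initial state, Lemma~\ref{lem:sa} applies with $B_n=0$ and
\[
W_n=\frac{w_T\bigl(Q(R_{n-1}),X((n-1)T)\bigr)}{\sigma(\pi(R_{n-1}),R_{n-1})}.
\]
This factor is bounded away from zero by continuity and compactness.

For Theorem~\ref{thm:conv}(i), let $l\ge|\Omega|$. Multiply $g$ by a continuous function of $\mu$ that has compact support in $\Delta$ and equals one on $\Delta_l=\{\mu\in\Delta:\min_i\mu_i\ge1/l\}$. By (G), the Bernstein polynomials of the product on the closed simplex converge uniformly in $\mu$ and $r$. We obtain a polynomial map $p_l(\mu,r)$, of fixed degree and with bounded measurable coefficients, such that $\|p_l-g\|\le1/l$ on $\Delta_l\times\cR$.

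Apply Theorem~\ref{thm:est}(i) to $p_l(\cdot,r)$, and multiply by a positive constant so that the resulting rule is bounded by one. Let $w_l>0$ be the minimum of its factor over all initial states and over the compact set
\[
\mathcal K_l=\{Q:\ q_{ij}\le l\text{ for all }i\ne j,\ \ \Theta_y(Q)\ge1/l\text{ for all }y\}.
\]
Divide the iterations into consecutive finite blocks, indexed by $l$, so that the step sizes in block $l$ sum to at least $1/w_l$. Use the $l$-th rule throughout block $l$.

For any network and all large $l$, we have $Q(r)\in\mathcal K_l$ and $\pi(r)\in\Delta_l$ for every $r\in\cR$. Each such block has $\|B_n\|\le1/l$ and contributes at least one to $\sum_na_nW_n$. Lemma~\ref{lem:sa} now completes the proof of Theorem~\ref{thm:conv}.

\subsubsection{Long observation periods}

We prove Theorem~\ref{thm:est}(ii) by a different choice of $f$ in \eqref{eq:key}. Let $\mathcal E$ be the common set of transitions, and identify a count matrix that vanishes outside $\mathcal E$ with a vector indexed by $\mathcal E$. For $Q\in\mathcal K$, put $m(Q)=((\pi_iq_{ij})_{(i,j)\in\mathcal E},\pi)$. We use the standard moment bound for finite irreducible processes,
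\begin{equation}
\E_x^Q\|(N(t),\tau(t))-t\,m(Q)\|^4=O(1+t^2), \label{eq:moment}
\end{equation}
which holds uniformly in $Q\in\mathcal K$ and $x$.

Let $\chi$ be a smooth function with values in $[0,1]$ that has compact support in the open positive orthant and equals one near $m(\mathcal K)$. Let $\eta$ be a smooth probability density with compact support in $(0,1)$. Put $\ell=T^{2/3}$ and $\eta_T(t)=\ell^{-1}\eta((T-t)/\ell)$. Define
\[
f(y,N,\tau)=\frac{\Theta_y(\hat Q)}{\Theta(\hat Q)^k}\,\chi\Bigl(\frac NT,\frac\tau T\Bigr)\,\eta_T(|\tau|)
\]
if $N$ vanishes outside $\mathcal E$, and $f=0$ otherwise. This function is admissible and nonnegative.

Under $Q\in\mathcal K$, only matrices that vanish outside $\mathcal E$ occur. On these, both $D_C$ and $\hat q_C$ vanish unless $C\subset\mathcal E$. Regard $N\in\R^{\mathcal E}$ as a real variable, and consider functions supported where $T-\ell\le|\tau|\le T$ and $(N,\tau)/T$ lies in a compact subset of the open orthant that does not depend on $T$. Say that such a function has order $j$ if its derivatives of each order $s\ge0$ are $O(\ell^{-j-s})$.

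The function $f$ has order one. Multiplication by $\hat q_i$ or $\hat q_C$ preserves the order, because these are smooth functions of $(N,\tau)/T$. The operators $D_i-\hat q_i$ and $D_C-\hat q_C$ raise the order by one, since the first is a derivative and the second is $\hat q_C$ times a finite difference. Hence, by \eqref{eq:poly},
\[
\mathcal D_pf=\Theta(\hat Q)^k\,p(\pi(\hat Q))\,f+O(\ell^{-2}).
\]
On the support of these functions, $\Theta_y(\hat Q)$ is bounded away from zero. Writing $\chi_t=\chi(N(t)/T,\tau(t)/T)$, we find that
\begin{equation}
I(\mathcal D_pf)=\int_{T-\ell}^T\eta_T(t)\,\chi_t\,p\bigl(\pi(\hat Q(t))\bigr)\,dt+O(\ell^{-1}), \label{eq:long}
\end{equation}
with a deterministic error bound.

Fix $t\in[T-\ell,T]$. The $j$-th entry of $\tau(t)\tr\hat Q(t)$ is $\one[X(t)=j]-\one[X(0)=j]$. When $\chi_t>0$, the generator $\hat Q(t)$ lies in a fixed compact set of irreducible generators, on which $v\mapsto v\tr\hat Q$ is uniformly injective on vectors with sum zero. Therefore $\pi(\hat Q(t))=\tau(t)/t+O(T^{-1})$ in that case. Next,
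\[
\frac{\tau(t)}t-\hat\Pi=\frac{T-t}T\Bigl(\frac{\tau(t)}t-\pi\Bigr)-\frac{\tau(T)-\tau(t)-(T-t)\pi}T
\]
has $L^2$ norm $O(\ell T^{-3/2}+\ell^{1/2}T^{-1})=O(T^{-2/3})$, by \eqref{eq:moment} and the Markov property. Finally, \eqref{eq:moment} shows that $\chi_t\ne1$ with probability $O(T^{-2})$.

Minkowski's inequality in \eqref{eq:long} now shows that $I(\mathcal D_pf)-p(\hat\Pi)$ has $L^2$ norm $O(T^{-2/3})$. The factor in \eqref{eq:key} is nonnegative for every irreducible $Q$. To make it strictly positive, add $T^{-1}$ times the statistic of part (i) for the interval $[0,1]$, which does not affect the bound. Taking $p=1$ gives the estimate for $w_T$, and Theorem~\ref{thm:est} is proved.

\section{Impossibility proof}\label{sec:imp}

We first prove Theorem~\ref{thm:char}, and then derive Theorem~\ref{thm:fixed} by studying the mean update of a convergent algorithm.

\subsection{From aligned statistics to polynomials}\label{sec:series}

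Theorem~\ref{thm:est}(i) shows that (a) implies (b), and averaging over the initial state shows that (b) implies (c). Let $H$ be as in (c), and define
\begin{equation}
F(z)=\sum_{x\in\Omega}z_x\,\E_x^{Q^z}H, \label{eq:F}
\end{equation}
which is $|z|$ times the stationary mean of $H$.

Let $n_j$ be the number of jumps into $j$, and let $t_j\le T$ be the time spent in states adjacent to $j$. The likelihood ratio of $Q^z$ with respect to $Q^{\one}$ is $\prod_jz_j^{n_j}e^{(1-z_j)t_j}$. Substitute it in \eqref{eq:F} and expand in powers of $z$. At $z=\varrho\one$, the norms of the terms sum to at most
\[
\varrho\,e^{(1+\varrho)|\Omega|T}\sum_x\E_x^{Q^{\one}}\bigl[\|H\|\,\varrho^{\sum_jn_j}\bigr].
\]
This is finite for every $\varrho>0$, because $H$ is integrable under $Q^{\varrho\one}$. Thus $F$ is given by a power series that converges absolutely everywhere. Write $F=\sum_mF_m$, with $F_m$ homogeneous of degree $m$.

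For $\mu\in\Delta$ and $s\in[1,2]$, the vector $F(s\mu)=\sum_ms^mF_m(\mu)$ is a positive multiple of $g(\mu)$. By uniqueness of power series in $s$, every $F_m(\mu)$ is a real multiple of $g(\mu)$. This is the classical argument that an analytic cone is algebraic. If the multiple in (c) is always one, then $F(s\mu)=sg(\mu)$, so $g=F_1$ is affine.

It remains to combine the $F_m$ into one polynomial that is a \emph{positive} multiple of $g$ on all of $\Delta$. Plain truncation is not enough, because the error must be small relative to $F$ near its zeros. We use the following bound. Its proof, in Appendix~\ref{app:division}, follows the division method of Fran\c{c}oise and Yomdin \cite{FY}.

\begin{lemma}\label{lem:division}
There are an integer $J$ and numbers $\epsilon_m\ge0$ with $\sum_m2^m\epsilon_m<\infty$ such that
\[
\|F_m(\mu)\|\le\epsilon_mM(\mu),\qquad M(\mu)=\max_{l\le J}\|F_l(\mu)\|,
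\]
for all $m$ and all $\mu\in\Delta$.
\end{lemma}

We may assume that $g$ is not identically zero. If $g(\mu)\ne0$, then $M(\mu)>0$, and we can write $F_m(\mu)=c_mM(\mu)g(\mu)/\|g(\mu)\|$. The sequence $(c_m)$ lies in
\[
\mathcal C=\Bigl\{(c_m):\ |c_m|\le\epsilon_m\text{ for all }m,\ \ \max_{m\le J}|c_m|=1,\ \ \sum_mc_ms^m\ge0\text{ on }[1,2]\Bigr\}.
\]
This set does not depend on $\mu$, and it is compact in the product topology. Put $\alpha_m=\int_1^2s^m\,ds\le2^m$. The function $\sum_m\alpha_mc_m$ is continuous on $\mathcal C$. It is also strictly positive, being the integral of a nonnegative analytic function that is not identically zero. It therefore has a minimum $\delta>0$.

Choose $K$ with $\sum_{m>K}2^m\epsilon_m<\delta$, and put $p=\sum_{m\le K}\alpha_mF_m$. If $g(\mu)\ne0$, then $\sum_{m\le K}\alpha_mc_m>0$, so $p(\mu)$ is a positive multiple of $g(\mu)$. If $g(\mu)=0$, then all $F_m(\mu)$ vanish, and so does $p(\mu)$. This proves (a) and completes the proof of Theorem~\ref{thm:char}.

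\subsection{From convergence to the mean update}

Let $H$ be as in Theorem~\ref{thm:fixed}. For a given test network, define
\[
h_x(r)=\E_x^{Q(r)}H(\cdot,r),\qquad h(r)=\sum_x\pi_x(r)h_x(r),\qquad\xi_n=H(\omega_n,R_{n-1})-h(R_{n-1}).
\]
The functions $h_x$ and $h$ are Lipschitz, because $H$ is bounded and Lipschitz and the rates are smooth in $r$. The noise $\xi_n$ is controlled by the usual Poisson equation argument \cite{BMP}, given in Appendix~\ref{app:noise}.

\begin{lemma}\label{lem:noise}
Assume \eqref{eq:steps}, and let $\gamma_n>0$ be nonincreasing and square summable. Then $S_n=\sum_{l\le n}\gamma_l\xi_l$ converges with probability one, and
\[
\E\sup_n\|S_n\|\le C\Bigl(\sum_n\gamma_n^2\Bigr)^{1/2}+C\sum_n\gamma_na_n,
\]
where $C$ depends only on $H$, $T$ and the network.
\end{lemma}

\subsubsection{Any number of parameters}

Suppose that $\ropt$ is interior. Since $R_n\to\ropt$, the projection is eventually inactive, so $\sum_na_n(h(R_{n-1})+\xi_n)$ converges. Lemma~\ref{lem:noise} with $\gamma_n=a_n$ shows that $\sum_na_nh(R_{n-1})$ converges. As $\sum_na_n=\infty$, this forces $h(\ropt)=0$.

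Let $F(z,r)$ be the function \eqref{eq:F} for the statistic $H(\cdot,r)$. Suppose that $F(\cdot,r)$ is identically zero for all $r$ in some ball inside $\cR$. Fix a test network, and shrink the ball so that its closure does not contain $\ropt$. Start at its center. Since $h=0$ on the ball, we have $R_n=R_0-\sum_{l\le n}a_l\xi_l$ for as long as these points stay in the ball. By Lemma~\ref{lem:noise}, for small $\varepsilon$ they do so forever with positive probability. This contradicts convergence. Hence the interior points $r$ at which $F(\cdot,r)$ is not identically zero are dense.

Take such an $r$, and let $g(\mu,r)=0$. For every $s>0$, there is a test network with $\exp(Ar+b)=s\mu$, and its optimum is $r$. Thus $F(s\mu,r)=0$ for all $s>0$, so every homogeneous part of $F(\cdot,r)$ vanishes at $\mu$. Some component of some homogeneous part is a nonzero polynomial, and by homogeneity it does not vanish on all of $\Delta$. This proves Theorem~\ref{thm:fixed}(i).

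\subsubsection{One parameter}

Let $\cR=[r^-,r^+]$ and fix a test network. We claim that $h(r)<0$ at every interior $r<\ropt$. A zero at which $h$ does not change sign has to be excluded too, and we do this with small steps, in the spirit of \cite{Pemantle}.

Suppose that $h(r_0)\ge0$ at an interior $r_0<\ropt$. Let $L>0$ be a Lipschitz constant of $h$, so that $h(r)\ge-L(r_0-r)$ for $r\le r_0$. Start at $R_0=r^-$, take $a_n=\varepsilon/n$ with $\varepsilon L\le1/4$, and put
\[
Y_n=r_0-R_n,\qquad\theta_n=\prod_{l\le n}(1-La_l),\qquad\gamma_n=a_n/\theta_n.
\]
Then $\gamma_{n+1}/\gamma_n=n/(n+1-\varepsilon L)<1$. Also $\theta_n\ge\prod_{l\le n}(1-1/(4l))$, so $\gamma_n=O(\varepsilon n^{-3/4})$. By Lemma~\ref{lem:noise}, for small $\varepsilon$ the event $\sup_n|S_n|<Y_0/2$ has positive probability.

On this event, suppose that $n$ is the first index with $Y_n\le0$, and let $m<n$ be the last index with $R_m=r^-$. For $m<l\le n$, the projection does not raise the iterate, and $Y_{l-1}>0$. Therefore
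\[
Y_l\ge Y_{l-1}+a_l\bigl(h(R_{l-1})+\xi_l\bigr)\ge(1-La_l)Y_{l-1}+a_l\xi_l.
\]
Dividing by $\theta_l$ and summing gives $Y_n/\theta_n\ge Y_0/\theta_m+S_n-S_m>0$, which is a contradiction. So with positive probability $R_n<r_0$ for all $n$, and the algorithm does not converge to $\ropt$. This proves the claim.

By symmetry, $h(r)>0$ at every interior $r>\ropt$. We have already seen that $h$ vanishes at an interior optimum. By strict convexity, $h(r)$ and $g(\pi(r),r)$ thus have the same sign at every interior $r$, for every test network. For fixed $r$, the vector $\exp(Ar+b)$ ranges over all of $(0,\infty)^\Omega$. Hence $H(\cdot,r)$ satisfies condition (c) of Theorem~\ref{thm:char} for $g(\cdot,r)$, which proves Theorem~\ref{thm:fixed}(ii).

\section{Conclusions}

For finite networks with convex objectives, almost sure convergence of an online gradient algorithm requires neither growing observation periods nor reversibility. The bias in the direction of a polynomial gradient can be removed exactly within a period of any length, and this is possible for no gradients other than positive multiples of polynomials. For one control parameter, the same condition limits what a fixed Lipschitz rule can optimize when the rates are unknown.

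Our rules observe the full state and make a nonzero update only in periods that visit every state. The factor $w_T$ can therefore be extremely small for large networks or short periods, and we make no claim about speed in that regime. It would be useful to find aligned rules that exploit the local structure of a network. For several control parameters, a gap also remains between Theorems~\ref{thm:conv}(ii) and~\ref{thm:fixed}(i), because a convergent algorithm need not move parallel to the gradient.

\appendix[Remaining proofs]

\subsection{Proof of Lemma~\ref{lem:power}}\label{app:power}

Write $t=e^r$, $X=(\mu_1/\mu_0)^\beta$ and $Y=(\mu_2/\mu_0)^\beta$, so that $g=t-X-Y$. With $U=t^3-X^3-Y^3$ and $V=3tXY>0$, we have
\[
U^3-V^3=(t-X-Y)\,(t^2+X^2+Y^2+tX+tY-XY)\,(U^2+UV+V^2).
\]
The last two factors are positive and continuous. If $3\beta$ is an integer, then $\mu_0^{9\beta}(U^3-V^3)$ is a polynomial in $\mu$ and $e^r$. This proves the first assertion.

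Conversely, suppose that $g(\cdot,r)=\sigma p$ for some $r$. Make $p$ homogeneous, divide by a power of $\mu_0$, and rescale the variables $\mu_1/\mu_0$ and $\mu_2/\mu_0$ by $e^{-r/\beta}$. We obtain a polynomial $P(x,y)$ whose zeros in the open positive quadrant are exactly the points with $x^\beta+y^\beta=1$.

Suppose that $\beta$ is irrational. The identity $P(e^s,(1-e^{\beta s})^{1/\beta})=0$ holds for real $s<0$. By analytic continuation it holds for $\operatorname{Re}s<0$, with the principal power. For small $x>0$, take $s=\ln x+2\pi\mathrm in$ with $n\in\mathbb Z$. The numbers $e^{\beta s}$ are distinct, and $v\mapsto(1-v)^{1/\beta}$ is injective near zero. So $P(x,\cdot)$ has infinitely many roots for every small $x>0$. Then $P=0$, which is impossible.

Hence $\beta=m/n$ with $m$ and $n$ coprime. The polynomial $P(v^n,w^n)$ vanishes at infinitely many points of the Fermat curve $v^m+w^m=1$. That curve is irreducible over $\mathbb C$, so the polynomial vanishes at all of its complex points. We use this to find a forbidden zero of $P$.

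If $n$ is even, then $m$ is odd, and $(v,w)=(2^{1/m},-1)$ lies on the curve. The point $(x,y)=(v^n,w^n)$ is a positive zero of $P$ with $x^\beta+y^\beta=3$.

If $n\ge5$, choose an $n$-th root of unity $\zeta$ with $\zeta^m=e^{2\pi\mathrm i/n}$, and choose $\varrho>0$ with $2\varrho^m\cos(2\pi/n)=1$. Then $(\zeta\varrho,\bar\zeta\varrho)$ lies on the curve. The point $x=y=\varrho^n$ is a positive zero of $P$ with $x^\beta+y^\beta=1/\cos(2\pi/n)>1$.

Only $n=1$ and $n=3$ remain, so $3\beta$ is an integer. \hfill$\Box$

\subsection{Proof of Lemma~\ref{lem:law}}\label{app:law}

Fix a strongly connected $N\in\mathcal N_{x,y}$ and put $N_i=\sum_jN_{ij}\ge1$. View $N$ as a multigraph with distinguishable edges. By the BEST theorem, an Euler trail from $x$ to $y$ is specified by a spanning tree directed towards $y$, which gives the last exit from each $i\ne y$, and by an arbitrary order of the other exits from each state. Hence the number of state sequences from $x$ to $y$ with count matrix $N$ is \cite{Whittle}
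\[
\Theta_y(N)\,\frac{N_y!\,\prod_{i\ne y}(N_i-1)!}{\prod_{i\ne j}N_{ij}!},
\]
where $\Theta_y(N)$ is the tree sum with weights $N_{ij}$.

A path that follows such a sequence up to time $t$ has $N_i$ sojourns in each $i\ne y$. It has $N_y+1$ sojourns in $y$, the last of which is cut off at $t$. After integration over $t$, all sojourn lengths are free variables, with density $\prod_{i\ne j}q_{ij}^{N_{ij}}\exp(-\sum_iq_i\tau_i)$. Passing from these variables to their sums $\tau_i$ introduces the volume factor
\[
\frac{\tau_y^{N_y}}{N_y!}\prod_{i\ne y}\frac{\tau_i^{N_i-1}}{(N_i-1)!}.
\]
The product of the count, the density and the volume factor is $\Psi(N,\tau)\,\Theta_y(N)/\prod_{i\ne y}\tau_i$. A tree directed towards $y$ has exactly one edge out of each $i\ne y$, so this equals $\Psi(N,\tau)\,\Theta_y(\hat Q)$. The factor $\Theta_y(\hat Q)$ cancels the denominator in $I(f)$, and summing over $y$ and $N$ proves the lemma. \hfill$\Box$

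\subsection{Proof of Lemma~\ref{lem:division}}\label{app:division}

Assume that $F\ne0$, and label the states $1,\dots,n$. Let $\mathcal M\subset\R[z]^d$ be the module generated by all $F_m$. By Hilbert's basis theorem, it is generated by $F_0,\dots,F_J$ for some $J$. Order the monomials $z^\alpha e_i$ first by $i$ and then lexicographically by $\alpha$. The module has a Gr\"obner basis $\Gamma_1,\dots,\Gamma_s$ \cite[Ch.~15]{Eisenbud}. That is, the $\Gamma_l$ lie in $\mathcal M$, and the leading term of every nonzero element of $\mathcal M$ is a multiple of some leading term $\mathrm{lt}(\Gamma_l)$.

Let the integer $D\ge2$ exceed every exponent in this basis. For $B>1$, give $z^\alpha$ the weight $B^{\sum_j\alpha_jD^{n-j}}$ and give $e_i$ the weight $B^{iD^n}$, with weights multiplying under products. Let $\|\cdot\|_*$ be the weighted sum of the absolute values of the coefficients. On the monomials that occur in the basis, the exponent of $B$ increases strictly with the order. We can therefore fix $B$ so large that
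\[
\|\Gamma_l-\mathrm{lt}(\Gamma_l)\|_*\le\tfrac12\|\mathrm{lt}(\Gamma_l)\|_*\qquad\text{for all }l.
\]

Given $P\in\mathcal M$, repeatedly cancel its leading term by subtracting $t\,\Gamma_l$, where $t$ is a real multiple of a monomial. This reaches zero after finitely many steps. Each step lowers the norm by at least $\frac12\|t\|_*\|\mathrm{lt}(\Gamma_l)\|_*$, so the norms $\|t\|_*$ of all multipliers sum to at most $C\|P\|_*$. For $\mu\in\Delta$ we have $|t(\mu)|\le\|t\|_*$. Each $\Gamma_l$ is a fixed polynomial combination of $F_0,\dots,F_J$, and hence
\[
\|P(\mu)\|\le C\|P\|_*\max_l\|\Gamma_l(\mu)\|\le C'\|P\|_*\,M(\mu).
\]
Take $P=F_m$ and $\epsilon_m=C'\|F_m\|_*$. The sum $\sum_m2^m\epsilon_m$ is finite, because the series $F$ converges absolutely at the point with coordinates $z_j=2B^{D^{n-j}}$. \hfill$\Box$

\subsection{Proof of Lemma~\ref{lem:noise}}\label{app:noise}

Let $P_r=e^{TQ(r)}$. The matrix $\mathrm{Id}-P_r+\one\pi(r)\tr$ is invertible and smooth in $r\in\cR$. Applying its inverse to the function $x\mapsto h_x(r)-h(r)$, which has stationary mean zero, gives a solution of
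\[
v_r(x)-(P_rv_r)(x)=h_x(r)-h(r).
\]
This solution is bounded and Lipschitz in $r$. Write $X_n=X(nT)$ and $U_n=v_{R_n}(X_n)$. Then
\[
\xi_n=Z_n+(U_{n-1}-U_n)+\bigl(v_{R_n}(X_n)-v_{R_{n-1}}(X_n)\bigr),
\]
where
\[
Z_n=H(\omega_n,R_{n-1})-h_{X_{n-1}}(R_{n-1})+v_{R_{n-1}}(X_n)-(P_{R_{n-1}}v_{R_{n-1}})(X_{n-1})
\]
is a bounded martingale difference.

Multiply by $\gamma_n$ and sum. The first series is an $L^2$-bounded martingale, so it converges with probability one, and Doob's inequality bounds its expected supremum by $C(\sum_n\gamma_n^2)^{1/2}$. For the second series, summation by parts gives convergence and bounds all partial sums by $C\gamma_1$, since $U_n$ is bounded and $\gamma_n$ decreases to zero. The terms of the third series are at most $C\gamma_na_n$ in norm, because $\|R_n-R_{n-1}\|=O(a_n)$, and these bounds are summable. Adding the three estimates proves the lemma. \hfill$\Box$

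\end{document}
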